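# The Price of Sparsity in Online Regression: How Much Can Overparameterization Help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient algorithms for sparse regression and low-rank matrix sensing usually return estimates whose cardinality or rank exceeds the true value $s^*$ by a factor $\omega>1$. We determine how much accuracy this overparameterization buys for polynomial-time estimators under Gaussian designs. First, we give an online procedure that uses fresh observations to compress *any* estimator to any level $s\ge s^*$. The prediction error grows by a factor $1+\delta$, plus an additive price that depends on the conditioning of the design but not on the ambient dimension. Hence, for bounded condition numbers in high dimensions, overparameterization does not improve even the leading constant of the risk. Second, we prove that for sparse vectors this price is optimal up to a universal constant unless $\mathsf{NP}=\mathsf{RP}$. If $\kappa$ is the ratio of the largest feature variance to the smallest eigenvalue of the covariance, then for $2\le\omega\le\sqrt\kappa$ the best polynomial-time risk after $t$ rounds has the exact order $(\kappa/\omega)\,\sigma^2s^*\log d/t$. The analogous law holds for $d\times d$ matrix sensing up to a factor $d^{\gamma}$, for every $\gamma>0$.

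## 1 Introduction

Suppose that observations $(X_t,Y_t)$ arrive sequentially from a linear model whose coefficient $\Theta^*$ is a vector with $s^*$ nonzero entries or a matrix of rank $s^*$. Least squares under this constraint is statistically optimal, but it is intractable in general. A common remedy is to overparameterize, allowing the estimate to have cardinality or rank $s=\omega s^*$.

Yang and Sun (2026) asked how this helps in the online setting. They proved that online hard thresholding converges at the rate $s/t$ once $\omega$ exceeds the square of the sparse condition number, and noted that this requirement may not be tight. Three issues remain open.

1. **Necessity.** The guarantee concerns one algorithm. Another efficient algorithm might do as well with $\omega=1$.
2. **Size of the benefit.** The error bound increases with $s$, so it records only the cost of overparameterization.
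3. **Role of the stream.** Offline hardness results allow adversarial responses, whereas a stream keeps supplying information about $\Theta^*$.

These issues lead to one question.

> *How much prediction accuracy must a polynomial-time estimator give up if its output has cardinality or rank at most $s$?*

Let $\Sigma$ be the covariance of the design and $\bar\kappa$ its ordinary condition number. Let $\kappa\le\bar\kappa$ be the ratio of the largest feature variance to the smallest eigenvalue. Our algorithm takes any estimate $\widehat\Theta$ and $n$ fresh observations, and returns an estimate $\widetilde\Theta$ with $\omega s^*$ nonzero entries. If $\omega\ge2$ and the input error is below the noise level, then

$$
\mathbb E\|\widetilde\Theta-\Theta^*\|_\Sigma^2\le\underbrace{(1+\delta)\|\widehat\Theta-\Theta^*\|_\Sigma^2}_{\text{error of the input}}+\underbrace{C\,\frac{\kappa}{\omega}\cdot\frac{\sigma^2s^*\log(2\bar\kappa/\delta)}{n}}_{\text{price of sparsity}}. \tag{1}
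$$

For $\omega=1$, the same bound holds with $\bar\kappa$ in place of $\kappa/\omega$. For matrices, the logarithm is replaced by $s^*\bar\kappa^2/\delta^2$. We also prove that, for vectors, the price in (1) cannot be lowered by more than a universal constant unless $\mathsf{NP}=\mathsf{RP}$.

The answer therefore has two sides. If $\bar\kappa$ is moderate and the dimension is large, the price is negligible relative to the minimax risk, and an overparameterized output gains nothing. If the design has large clusters of correlated features, the price dominates. Overparameterizing by a factor $\omega\le\sqrt\kappa$ then *divides* the best achievable risk by $\omega$.

### 1.1 Related Work

One line of work asks how large $\omega$ must be to match the objective value of the best $s^*$-sparse vector. A quadratic dependence on the sparse condition number suffices for hard thresholding (Jain et al., 2014; Liu and Barber, 2020), and a linear dependence suffices for other methods (Axiotis and Sviridenko, 2021). Lin et al. (2026) showed that the linear exponent is optimal under a small-set expansion hypothesis. These results concern arbitrary responses. Corollary 3.4 shows that no such barrier applies to prediction from a well-specified high-dimensional stream.

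The closest statistical lower bound is due to Zhang et al. (2014). Assuming $\mathsf{NP}\not\subset\mathsf{P/poly}$, they showed that exactly sparse estimators must depend on the restricted eigenvalue. Their bound is for a fixed design, and it loses a small power of $s^*$, so it is uninformative when the conditioning is bounded. Foster et al. (2015) allow overparameterized outputs but do not control the conditioning. Gupte et al. (2024) give lattice-based hardness for exactly sparse outputs. Buhai et al. (2024) and Kelner et al. (2024) give average-case evidence against dense estimators when $\Sigma$ is unknown and $t\ll(s^*)^2$. None of these works determines the risk as a function of $\omega$.

Several of our tools are borrowed:

- The final sampling step is Maurey's (Pisier, 1981). Shalev-Shwartz et al. (2010) used it to trade accuracy for sparsity.
- Thresholding a debiased estimator appears in Javanmard and Montanari (2018). Whitening an estimator by adding noise appears in Li and Fithian (2021).
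- The stagewise analysis combines an energy-increment argument in the style of Frieze and Kannan (1999) with Gaussian conditioning as in Bolthausen (2014).
- The lower bound encodes label cover by linear equations, following Arora et al. (1997). It uses a second-moment calculation from detection theory (Ingster et al., 2010).

### 1.2 Notation

The parameter space is $\mathbb R^d$ or $\mathbb R^{d_1\times d_2}$, and $D$ is its dimension. The generalized sparsity $\Upsilon$ is the cardinality or the rank. Let $\mathcal C_r=\{A:\Upsilon(A)\le r\}$, and let $\Pi_r$ be the Euclidean projection onto $\mathcal C_r$.

For matrices, $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ are the Frobenius, nuclear and spectral norms. For vectors they are the $\ell_2$, $\ell_1$ and $\ell_\infty$ norms. We write $\|A\|_\Sigma^2=\langle A,\Sigma A\rangle$ and

$$\|A\|_{(r)}=\max\{\langle A,B\rangle:B\in\mathcal C_r,\ \|B\|_{\rm F}\le1\}.$$

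An *atom* is an element of $\mathcal C_1$ with unit norm. A *block* is the space of vectors supported on a set $S$, or the space of matrices with column space in $U$ and row space in $V$. Its size is $|S|$ or $\max(\dim U,\dim V)$. The orthogonal projection $P_T$ onto a block $T$ does not increase $\Upsilon$. We write $T\vee A$ for the smallest block containing $T$ and $A$. The letters $c$ and $C$ denote positive universal constants.

## 2 Why Fresh Observations Make Compression Possible

### 2.1 Problem Setup

We observe independent pairs

$$Y_j=\langle X_j,\Theta^*\rangle+\epsilon_j,\qquad X_j\sim\mathcal N(0,\Sigma),\quad\epsilon_j\sim\mathcal N(0,\sigma^2),\quad\Theta^*\in\mathcal C_{s^*},$$

where $\sigma>0$ and $\epsilon_j$ is independent of $X_j$. The prediction error of $\Theta$ is $\|\Theta-\Theta^*\|_\Sigma^2$, and its expectation is the risk. We assume that $s^*$ is known. Until Section 5, $\Sigma$ is known as well.

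**Condition 2.1.** The extreme eigenvalues of $\Sigma$ are $\alpha>0$ and $\Lambda$, and a known number $L$ satisfies $\|A\|_\Sigma^2\le L$ for every atom $A$. We set $\kappa=L/\alpha$ and $\bar\kappa=\Lambda/\alpha$.

One can always take $L=\Lambda$. For vectors, one can take $L=\max_j\Sigma_{jj}$.

### 2.2 Why Compressing an Estimator Is Challenging

Fix an estimate $\widehat\Theta$ and put $\mathcal E=\|\widehat\Theta-\Theta^*\|_\Sigma^2$. Hard thresholding can inflate $\mathcal E$ by a factor of order $\kappa$. For example, take two unit-variance features with correlation $1-1/\kappa$ and $\Theta^*=(1,0)$. The estimate $(1/2,1/2)$ has error $1/(2\kappa)$, whereas $(1/2,0)$ has error $1/4$. Projecting in the norm $\|\cdot\|_\Sigma$ would avoid this loss, but that projection is NP-hard.

Fresh data give a second source of information. From $n$ new observations, form the residuals $r_i=Y_i-\langle X_i,\widehat\Theta\rangle$, their mean square $\hat v^2$, and

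$$
Z^0=\widehat\Theta+\Sigma^{-1}\frac1n\sum_{i=1}^nr_iX_i,\qquad Z=Z^0+\mathcal N\Big(0,\ \frac{\hat v^2}{n}\big(2\alpha^{-1}I-\Sigma^{-1}\big)\Big). \tag{2}
$$

Roughly, $Z$ equals $\Theta^*$ plus white noise. Thresholding $Z$ over the whole space would incur the ambient dimension. Within a small block $T$, however, it estimates $P_T\Theta^*$ with a dimension-free error, and $P_T\Theta^*$ automatically lies in $\mathcal C_{s^*}$.

It remains to find a small block for which $P_T\Theta^*$ predicts about as well as $\widehat\Theta$. If the current block fails, then the discrepancy between the two predictors points to directions that contain more of the Euclidean energy of $\Theta^*$. This can happen only a limited number of times.

### 2.3 An Online Compression Algorithm

Write $A=\sum_jc_jA_j$ with atoms $A_j$, weights $c_j>0$ and $\sum_jc_j=\|A\|_*$, using coordinates or the singular value decomposition. Draw $m$ atoms independently with probabilities $c_j/\|A\|_*$, and let $\mathrm{Samp}_m(A)$ be $\|A\|_*$ times their average. We set $\mathrm{Samp}_m(0)=0$. Then $\mathrm{Samp}_m(A)$ lies in $\mathcal C_m$, has mean $A$, and satisfies

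$$\mathbb E\|\mathrm{Samp}_m(A)-A\|_\Sigma^2\le L\|A\|_*^2/m. \tag{3}$$

**Algorithm 1 (Online compression).** The inputs are $\widehat\Theta$, a level $s\ge s^*$, an integer $K\ge1$ and $n$ fresh observations.

1. Compute $Z$ from (2), and set $T_0=\{0\}\vee\Pi_{s^*}(\widehat\Theta)$.
2. For $k=0,\dots,K-1$, compute
$$
\begin{aligned}
\Phi_k&=\Pi_{s^*}(P_{T_k}Z),\\
\Psi_k&=\arg\min_\Psi\big\{\|\Psi-\widehat\Theta\|_\Sigma^2+\lambda\|\Psi-\Phi_k\|_*^2\big\},\qquad\lambda=L/(s-s^*),\\
T_{k+1}&=T_k\vee\Pi_{2Ks^*}\big(\Sigma(\widehat\Theta-\Psi_k)\big).
\end{aligned}
$$
When $s=s^*$, take $\Psi_k=\Phi_k$.
3. Draw $k$ uniformly from $\{0,\dots,K-1\}$ and return $\widetilde\Theta=\Phi_k+\mathrm{Samp}_{s-s^*}(\Psi_k-\Phi_k)$.

The output lies in $\mathcal C_s$. The data enter only through $\sum r_iX_i$ and $\sum r_i^2$, and no tuning parameter depends on $\sigma$ or $n$. The program defining $\Psi_k$ is strongly convex, and as usual we neglect the numerical error in solving it. The running time is polynomial in $D$, $K$ and $n$.

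To compress a running estimator, use checkpoints $t_{j+1}=t_j+\lceil\delta t_j\rceil$. Freeze the estimate at round $t_j$, and compress it with the observations received up to round $t_{j+1}$.

## 3 Risk Upper Bounds

Define

$$
\rho_s=\begin{cases}\kappa s^*/(s-s^*),&s>s^*,\\ \bar\kappa,&s=s^*,\end{cases}
\qquad
w(K)=\begin{cases}\log\big(2\min\{d/s^*,K\}\big)&\text{for vectors},\\ \min\{d_1+d_2,\ K^2s^*\}&\text{for matrices}.\end{cases}
$$

The usual minimax rate is $\sigma^2s^*w(\infty)/t$ (Raskutti et al., 2011; Candès and Plan, 2011).

### 3.1 The Price of Compression

The first lemma holds for every value of $Z$.

**Lemma 3.1.** With the expectation taken over Step 3 only,

$$
\mathbb E\|\widetilde\Theta-\Theta^*\|_\Sigma^2\le\Big(1+\frac{32\bar\kappa}{K}\Big)\mathcal E+8\alpha\rho_s\|P_{T_{K-1}}(Z-\Theta^*)\|_{(2s^*)}^2 .
$$

The blocks depend on $Z$, so they could in principle be drawn toward large values of the noise. The noise added in (2) prevents this.

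**Lemma 3.2.** We have

$$\mathbb E\|P_{T_{K-1}}(Z-\Theta^*)\|_{(2s^*)}^2\le C\,\frac{(\sigma^2+\mathcal E)\,s^*w(K)}{\alpha n}.$$

Combining the two lemmas gives our first main result.

**Theorem 3.3.** Suppose Condition 2.1 holds. Fix any $\widehat\Theta$, $s\ge s^*$, $n\ge1$ and $\delta\in(0,1]$. Algorithm 1 with $K=\lceil32\bar\kappa/\delta\rceil$ returns $\widetilde\Theta\in\mathcal C_s$ with

$$
\mathbb E\|\widetilde\Theta-\Theta^*\|_\Sigma^2\le(1+\delta)\,\mathcal E+C\rho_s\,\frac{(\sigma^2+\mathcal E)\,s^*\,w(\bar\kappa/\delta)}{n}.
$$

The input may be dense and may come from any procedure applied to earlier data. The bound holds for each $\Theta^*$ separately, with no condition on the signal strength.

**Corollary 3.4.** Suppose that $\delta:=\{\bar\kappa\,w(\bar\kappa)/w(\infty)\}^{1/4}\le1$ and $t\ge s^*w(\infty)$. With $n=\lceil\delta t\rceil$ fresh observations, Algorithm 1 returns $\widetilde\Theta\in\mathcal C_{s^*}$ with

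$$
\mathbb E\|\widetilde\Theta-\Theta^*\|_\Sigma^2\le(1+C\delta)\,\mathcal E+C\delta\,\frac{\sigma^2s^*w(\infty)}{t}.
$$

For vectors, $\delta\to0$ if $\bar\kappa\log(2\bar\kappa)=o(\log(d/s^*))$. For matrices, $\delta\to0$ if $\bar\kappa^3s^*=o(d_1+d_2)$, which allows polynomially large condition numbers. In these regimes, $o(t)$ further rounds make any estimator exactly parameterized. The loss is a factor $1+o(1)$ plus a vanishing fraction of the minimax risk.

### 3.2 Worst-Case Risk

Let $\mathcal M(\kappa)$ be the set of models that satisfy Condition 2.1 with $L=\kappa\alpha$ and have $\|\Theta^*\|_\Sigma\le\sigma$. Put $w_0=\log(2d)$ for vectors and $w_0=d_1+d_2$ for matrices.

One stage of Algorithm 1 also gives a stand-alone estimator. Compute $Z^0$ from (2) with $\widehat\Theta=0$ and $n=t$, and let

$$
\Phi=\Pi_{s^*}(Z^0),\qquad\Psi=\arg\min_\Psi\big\{\|\Psi-Z^0\|_\Sigma^2+\lambda\|\Psi-\Phi\|_*^2\big\}.
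$$

**Proposition 3.5.** Let $s=\omega s^*$ with $\omega\ge2$. On $\mathcal M(\kappa)$, the estimator $\Phi+\mathrm{Samp}_{s-s^*}(\Psi-\Phi)$ lies in $\mathcal C_s$ and has risk at most

$$C\Big(\frac\kappa\omega+\omega\Big)\frac{\sigma^2s^*w_0}{t}.$$

## 4 Computational Lower Bounds

In this section an estimator may be randomized, may store all $t$ observations, and is given $\Sigma$, $\sigma$, $\kappa$ and $s^*$. It reads real numbers to polynomially many bits. Gaussian variables can be sampled to this precision with negligible total variation error, so we suppress rounding. The integers $\kappa$ and $t$ may be any efficiently computable, polynomially bounded functions of $(d,s^*)$. In particular, $\kappa$ may be constant.

### 4.1 The Exact Tradeoff

**Theorem 4.1.** Assume $\mathsf{NP}\ne\mathsf{RP}$. Fix an integer $\omega\ge1$ and $\gamma\in(0,1)$, and let $\kappa\ge4$ and $t\ge\kappa s^*w_0$. For every polynomial-time estimator with values in $\mathcal C_{\omega s^*}$, there are infinitely many pairs $(d,s^*)$ such that

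$$
\sup_{\mathcal M(\kappa)}\mathbb E\|\widetilde\Theta-\Theta^*\|_\Sigma^2\ \ge\ c\,\frac\kappa\omega\cdot\frac{\sigma^2s^*}{t}\times\begin{cases}\log d&\text{for vectors in }\mathbb R^d,\\ d^{1-\gamma}&\text{for }d\times d\text{ matrices}.\end{cases}
$$

The constant $c$ does not depend on $\omega$, $\kappa$ or $\gamma$.

The main difficulty is that a design with bounded $\kappa$ leaks information about every coordinate of $\Theta^*$. A reduction must generate such data without knowing the solution that $\Theta^*$ encodes. We hide each nonzero coefficient at a random position in a large cluster of correlated features. The data are then nearly independent of the encoded solution, even when the signal is within a constant factor of the detection threshold. This is what yields the full factor $s^*\log d$.

Theorem 4.1 and Proposition 3.5 together give our second main result.

**Corollary 4.2.** Assume $\mathsf{NP}\ne\mathsf{RP}$. Fix an integer $\omega\ge2$, and let $\kappa\ge\omega^2$ and $t\ge\kappa s^*\log(2d)$. In sparse linear regression over $\mathcal M(\kappa)$, the optimal risk guarantee for polynomial-time estimators with at most $\omega s^*$ nonzero entries is, up to universal constants,

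$$\frac\kappa\omega\cdot\frac{\sigma^2s^*\log d}{t}.$$

Exhaustive search attains the rate $\sigma^2s^*\log d/t$ with $\omega=1$, so the factor $\kappa/\omega$ is purely computational. On the hard instances, an easily computed dense estimate also attains that rate (Appendix B.1). Hence, for vectors with $\omega\ge2$ and $\kappa\ge C\omega$, the additive term in Theorem 3.3 is optimal up to a universal constant.

### 4.2 Designs with a Given Ordinary Condition Number

The designs in Theorem 4.1 have a large top eigenvalue. We now consider the subclass $\overline{\mathcal M}(\kappa)\subset\mathcal M(\kappa)$ on which $\Lambda/\alpha\le\kappa$. On this subclass, the population sparse condition numbers of all orders are at most $\kappa$. We use two further hardness assumptions.

**Assumption 4.3 (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017).** There are constants $\gamma_0\in(0,1)$ and $b_0$ with the following property. Consider 3-CNF formulas with $h$ clauses in which each variable occurs at most $b_0$ times. No randomized algorithm with running time $O(e^{\gamma_0h})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma_0h$ clauses.

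**Assumption 4.4 (Negative-spike sparse PCA; Buhai et al., 2024).** Let $v$ be uniform among the $k$-sparse vectors in $\{0,\pm k^{-1/2}\}^d$, and put $u=(-1,\sqrt k\,v)/\sqrt{k+1}$. Let $\eta\in(0,1)$ be arbitrary, and let $N=o(\min\{d,k^{2-\gamma}\})$ for a constant $\gamma\in(0,0.1]$. No polynomial-time test distinguishes $N$ samples from $\mathcal N(0,I-(1-\eta)uu^\top)$ and from $\mathcal N(0,I)$ with probability $1-o(1)$.

We use Assumption 4.4 only for inverse-polynomial $\eta$.

**Theorem 4.5.** Consider sparse linear regression, with $\kappa$ larger than a suitable constant and $t\ge\kappa d$.

(a) Under Assumption 4.3, there is a constant $c_0>0$ with the following property. Every estimator with values in $\mathcal C_{s^*}$ and running time $O(e^{c_0s^*})$ has worst-case risk over $\overline{\mathcal M}(\kappa)$ at least $c_0\kappa\sigma^2s^*/t$, for infinitely many $(d,s^*)$ with $d\le7s^*$.

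(b) Fix $\gamma\in(0,0.1]$, and let $d=(s^*)^2$ and $\omega=\lfloor(s^*)^{1-2\gamma}\rfloor$. Under Assumption 4.4, every polynomial-time estimator with values in $\mathcal C_{\omega s^*}$ has worst-case risk over $\overline{\mathcal M}(\kappa)$ at least $(\kappa/\omega)\,\sigma^2(s^*)^{1-5\gamma}/t$, for infinitely many $s^*$.

In part (a), ordinary least squares has risk $O(\sigma^2s^*/t)$. Thus the price of exact sparsity in Theorem 3.3 is sharp up to its logarithm, and Corollary 3.4 does need $d/s^*$ to be large. Part (b) shows that the factor $\kappa/\omega$ persists for the ordinary condition number and for polynomially large $\omega$.

## 5 Unknown Covariance

Once the batch size is a sufficiently large multiple of $D$, the covariance need not be known. It suffices to keep the summary statistics of Yang and Sun (2026) for the fresh batch, together with $\sum Y_i^2$.

Let $\widehat\Sigma$ be the sample second-moment matrix of the batch and $\hat\alpha$ its smallest eigenvalue. Let $\Theta^{\rm ols}$ be the least squares estimator and RSS its residual sum of squares. Let $\xi$ consist of the first $D$ coordinates of a uniform unit vector in $\mathbb R^{n-D}$. Run Algorithm 1 with $(\widehat\Sigma,2L)$ in place of $(\Sigma,L)$, including in the choice of $K$, and with

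$$Z=\Theta^{\rm ols}+\sqrt{\mathrm{RSS}/n}\,\big(\hat\alpha^{-1}I-\widehat\Sigma^{-1}\big)^{1/2}\xi .$$

**Corollary 5.1.** Let $\delta\le1/2$ and $n\ge CD/\delta^2$. With probability at least $1-2e^{-D}$ over the covariates,

$$
\mathbb E\big[\|\widetilde\Theta-\Theta^*\|_\Sigma^2\ \big|\ X_1,\dots,X_n\big]\le(1+7\delta)\,\mathcal E+C\rho_s\frac{\sigma^2s^*w(\bar\kappa/\delta)}{n}.
$$

## 6 Conclusions

Requiring a sparse or low-rank output costs an efficient estimator an additive term that is inversely proportional to the output size. For sparse vectors, we identified this term up to a universal constant. It is negligible for moderately conditioned designs in high dimensions, and it governs the risk when features form large correlated clusters.

Some gaps remain. The analysis uses Gaussian data and the smallest eigenvalue of $\Sigma$ rather than a restricted one. The case of unknown covariance with $n\ll D$ is open. For matrices, the bounds differ by a factor $d^\gamma$, and we do not know whether the term $\bar\kappa^3(s^*)^2$ in the price of exact rank is sharp.

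## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3.1

Write $P_k=P_{T_k}$ and define

$$A_k=P_k\Theta^*,\qquad R_k=\Theta^*-A_k,\qquad G_k=\Sigma(\widehat\Theta-\Psi_k),\qquad y_k=\|\widehat\Theta-\Psi_k\|_\Sigma .$$

Then $A_k\in\mathcal C_{s^*}$, $R_k\in\mathcal C_{2s^*}$ and $\|G_k\|_{\rm F}\le\sqrt\Lambda\,y_k$. Expanding $\mathcal E=\|(\widehat\Theta-\Psi_k)-(\Theta^*-\Psi_k)\|_\Sigma^2$ gives

$$
\|\Psi_k-\Theta^*\|_\Sigma^2=\mathcal E-y_k^2+2\langle G_k,R_k\rangle+2\langle G_k,A_k-\Psi_k\rangle. \tag{4}
$$

**Step 1: the part outside the block.** The element $H=\Pi_{2Ks^*}(G_k)$ lies in $T_{k+1}$. Hence $\langle H,R_k\rangle=\langle H,A_{k+1}-A_k\rangle$. We also have

$$\|H\|_{\rm F}\le\|G_k\|_{\rm F},\qquad\|G_k-H\|_{\rm op}\le\frac{\|G_k\|_{\rm F}}{\sqrt{2Ks^*}},\qquad\|R_k\|_*\le\sqrt{2s^*}\,\|R_k\|_{\rm F}.$$

Therefore

$$
\langle G_k,R_k\rangle\le y_kb_k,\qquad b_k:=\sqrt\Lambda\,\big(\|A_{k+1}-A_k\|_{\rm F}+K^{-1/2}\|R_k\|_{\rm F}\big). \tag{5}
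$$

**Step 2: averaging over the stages.** The blocks are nested, so $\|R_k\|_{\rm F}\le\|R_0\|_{\rm F}$ and $\sum_k\|A_{k+1}-A_k\|_{\rm F}^2\le\|R_0\|_{\rm F}^2$. Since $\Pi_{s^*}(\widehat\Theta)\in T_0$,

$$\|R_0\|_{\rm F}\le\|\Theta^*-\Pi_{s^*}(\widehat\Theta)\|_{\rm F}\le2\|\Theta^*-\widehat\Theta\|_{\rm F}\le2\sqrt{\mathcal E/\alpha}.$$

It follows that

$$
\frac1K\sum_{k<K}b_k^2\le\frac{4\Lambda\|R_0\|_{\rm F}^2}{K}\le\frac{16\bar\kappa\,\mathcal E}{K}. \tag{6}
$$

**Step 3: the part inside the block.** Suppose first that $s>s^*$. By optimality, $2G_k$ is a subgradient of $\lambda\|\cdot-\Phi_k\|_*^2$ at $\Psi_k$. Hence

$$2\langle G_k,A_k-\Psi_k\rangle\le\lambda\|A_k-\Phi_k\|_*^2-\lambda\|\Psi_k-\Phi_k\|_*^2 .$$

Insert this and (5) into (4). Using $2y_kb_k-y_k^2\le b_k^2$, $A_k-\Phi_k\in\mathcal C_{2s^*}$ and $\lambda s^*=\alpha\rho_s$, we obtain

$$\|\Psi_k-\Theta^*\|_\Sigma^2+\lambda\|\Psi_k-\Phi_k\|_*^2\le\mathcal E+b_k^2+2\alpha\rho_s\|A_k-\Phi_k\|_{\rm F}^2 .$$

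By (3), the left side bounds the expected error of the output given $k$.

If $s=s^*$, the output is $\Psi_k=\Phi_k$, and $\langle G_k,A_k-\Phi_k\rangle\le y_k\sqrt\Lambda\,\|A_k-\Phi_k\|_{\rm F}$. Then (4) bounds its error by $\mathcal E+(b_k+\sqrt\Lambda\,\|A_k-\Phi_k\|_{\rm F})^2$. In both cases,

$$
\mathbb E\big[\|\widetilde\Theta-\Theta^*\|_\Sigma^2\,\big|\,k\big]\le\mathcal E+2b_k^2+2\alpha\rho_s\|A_k-\Phi_k\|_{\rm F}^2. \tag{7}
$$

**Step 4: the thresholding error.** Since $A_k\in\mathcal C_{s^*}$, we have $\|\Phi_k-P_kZ\|_{\rm F}\le\|A_k-P_kZ\|_{\rm F}$. Expanding gives $\|\Phi_k-A_k\|_{\rm F}^2\le2\langle\Phi_k-A_k,P_k(Z-\Theta^*)\rangle$. Hence

$$
\|\Phi_k-A_k\|_{\rm F}\le2\|P_k(Z-\Theta^*)\|_{(2s^*)}\le2\|P_{K-1}(Z-\Theta^*)\|_{(2s^*)}. \tag{8}
$$

The last step holds because $P_k=P_kP_{K-1}$ and $P_k$ is a self-adjoint contraction that preserves $\mathcal C_{2s^*}$. Averaging (7) over $k$ and applying (6) and (8) proves the lemma. ∎

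### A.2 Proof of Lemma 3.2

Put $\Delta=\Theta^*-\widehat\Theta$, $v^2=\sigma^2+\mathcal E$ and $\chi=\hat v^2/v^2$. Each pair $(X_i,r_i)$ is jointly Gaussian, with $\mathrm{Var}(r_i)=v^2$ and $\mathrm{Cov}(X_i,r_i)=\Sigma\Delta$. Thus $\mathbb E\chi=1$ and $\mathbb E(\chi-1)^2=2/n$. Given $r=(r_1,\dots,r_n)$,

$$
Z^0\sim\mathcal N\Big(\Theta^*+(\chi-1)\Delta,\ \frac{\hat v^2}{n}\Big(\Sigma^{-1}-\frac{\Delta\otimes\Delta}{v^2}\Big)\Big). \tag{9}
$$

Therefore $Z=\Theta^*+(\chi-1)\Delta+\nu W$, where $\nu^2=2\hat v^2/(\alpha n)$ and, given $r$,

$$W\sim\mathcal N(0,I-u\otimes u),\qquad u=\sqrt{\alpha/2}\,\Delta/v .$$

Since $\alpha\|\Delta\|_{\rm F}^2\le\mathcal E\le v^2$, we have $\|u\|_{\rm F}^2\le1/2$. The conditional density of $W$ is therefore at most $\sqrt2$ times the standard Gaussian density.

Fix $r$. The block $T_0$ is deterministic, and $T_{k+1}$ is a function of $T_k$ and $P_kW$. The size of $T_{K-1}$ is at most $2K^2s^*$. The density bound and Lemma A.1 give

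$$\mathbb E\big[\|P_{K-1}W\|_{(2s^*)}^2\,\big|\,r\big]\le Cs^*w(K).$$

Consequently,

$$
\mathbb E\|P_{K-1}(Z-\Theta^*)\|_{(2s^*)}^2\le2\,\mathbb E(\chi-1)^2\|\Delta\|_{\rm F}^2+Cs^*w(K)\,\mathbb E\nu^2\le\frac{C'v^2s^*w(K)}{\alpha n}.\qquad∎
$$

### A.3 Proofs of Theorem 3.3 and Corollary 3.4

For $x,K\ge1$ we have $w(xK)\le x^2w(K)$. The theorem follows from Lemmas 3.1 and 3.2, because $32\bar\kappa/\delta\le K\le33\bar\kappa/\delta$.

For the corollary, take $s=s^*$ and note that

$$\frac{\bar\kappa s^*w(\bar\kappa/\delta)}{n}\le\frac{\bar\kappa s^*w(\bar\kappa)}{\delta^3t}=\frac{\delta s^*w(\infty)}{t}\le\delta.\qquad∎$$

### A.4 Proof of Proposition 3.5

Put

$$x=\|\Psi-\Theta^*\|_\Sigma,\quad R=\|\Theta^*-\Phi\|_*,\quad R'=\|\Psi-\Phi\|_*,\quad\tau=\|\Sigma(Z^0-\Theta^*)\|_{\rm op}.$$

The subgradient inequality gives $2\langle\Sigma(Z^0-\Psi),\Theta^*-\Psi\rangle\le\lambda(R^2-R'^2)$. Its left side is at least $2x^2-2\tau(R+R')$. Using $2\tau R\le\lambda R^2+\tau^2/\lambda$ and $2\tau R'\le\lambda R'^2/2+2\tau^2/\lambda$, we obtain

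$$x^2+\lambda R'^2\le4\lambda R^2+6\tau^2/\lambda .$$

By (3), the risk is at most the expectation of the left side. As in (8), $R\le4s^*\|Z^0-\Theta^*\|_{\rm op}$.

By (9), $Z^0-\Theta^*=(\chi-1)\Theta^*+\zeta$. Given $r$, the term $\zeta$ is centered Gaussian with covariance at most $(\hat v^2/t)\Sigma^{-1}$. For every atom $A$, the conditional variances of $\langle A,\zeta\rangle$ and $\langle A,\Sigma\zeta\rangle$ are therefore at most $\hat v^2/(\alpha t)$ and $L\hat v^2/t$. In addition,

$$\|\Theta^*\|_{\rm op}^2\le\sigma^2/\alpha,\qquad\|\Sigma\Theta^*\|_{\rm op}^2\le L\sigma^2,\qquad\mathbb E\hat v^2\le2\sigma^2 .$$

Apply the Gaussian maximal inequality over the coordinates, or over $1/4$-nets of the two unit spheres. This yields

$$\mathbb ER^2\le\frac{C(s^*)^2\sigma^2w_0}{\alpha t},\qquad\mathbb E\tau^2\le\frac{CL\sigma^2w_0}{t}.$$

Substituting $\lambda=L/\{(\omega-1)s^*\}$ completes the proof. ∎

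### A.5 Supporting Lemma

**Lemma A.1.** Let $W$ be standard Gaussian. Let $T_0\subset\dots\subset T_{K-1}$ be blocks of size at most $N=2K^2s^*$. Suppose that $T_0$ is deterministic and that $T_{k+1}$ is measurable with respect to $\mathcal F_k=\sigma(P_0W,\dots,P_kW)$. Then $\mathbb E\|P_{K-1}W\|_{(2s^*)}^2\le Cs^*w(K)$.

*Proof.* By induction on $k$, the component of $W$ orthogonal to $T_k$ is standard Gaussian on $T_k^\perp$ given $\mathcal F_k$.

Consider matrices first. Append one more block, chosen in an $\mathcal F_{K-1}$-measurable way, whose two spaces have the deterministic dimensions $N_i=\min(d_i,N)$. Extend orthonormal bases $(u_i)$ and $(v_j)$ of the column and row spaces stage by stage, and set $\widetilde W_{ij}=u_i^\top Wv_j$.

Each stage fills a predictable set of new entries with conditionally independent standard Gaussian variables. So for any fixed array $a$, the product of $\exp(\mathrm i\,a_{ij}\widetilde W_{ij}+a_{ij}^2/2)$ over the filled entries is a bounded martingale with mean one. Hence $\widetilde W$ is a standard Gaussian $N_1\times N_2$ matrix. In these bases, $P_{K-1}W$ is a submatrix of $\widetilde W$. Thus

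$$\mathbb E\|P_{K-1}W\|_{(2s^*)}^2\le2s^*\,\mathbb E\|\widetilde W\|_{\rm op}^2\le Cs^*(N_1+N_2).$$

For vectors, list the coordinates in their order of entry. The same argument embeds $P_{K-1}W$ in a standard Gaussian vector of length $N'=\min(d,N)$. The sum of the $2s^*$ largest squared entries of that vector has mean at most $Cs^*\log(2N'/s^*)$. Both bounds are at most $C's^*w(K)$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

A label cover instance consists of a biregular bipartite graph on $U\sqcup V$ and a map $\pi_{uv}:[p]\to[q]$ for each edge. Its value is the largest fraction of edges on which a labeling $\ell$ can satisfy $\pi_{uv}(\ell_u)=\ell_v$.

We use the following theorem (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). *For every $\eta>0$ there are $p,q$ such that it is NP-hard to distinguish instances of value $1$ from instances of value at most $\eta$.*

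Take $\eta=1/(200\omega^2)$. Replace each left vertex by $|V|$ copies and each right vertex by $|U|$ copies, and join all copies of adjacent vertices. This preserves the value. We may therefore assume that $|U|=|V|=h$ and that all vertices have the same degree $r$.

**Step 1: a linear system.** Let $J=(U\times[p])\sqcup(V\times[q])$ and $s^*=2h$. Define a matrix $B$ and a vector $y$, with one row for each square below, by

$$
\|Bx-y\|_2^2=\sum_{v\in V}\Big(\sum_bx_{v,b}-1\Big)^2+\frac1r\sum_{uv}\sum_b\Big(x_{v,b}-\sum_{a\in\pi_{uv}^{-1}(b)}x_{u,a}\Big)^2,\qquad x\in\mathbb R^J .
$$

Every column of $B$ has squared norm at most $2$, and $\|y\|_2^2=h$. If the value is $1$, the indicator $x^*$ of a perfect labeling is $s^*$-sparse and satisfies $Bx^*=y$.

**Step 2: decoding.** We claim that the value exceeds $\eta$ if some $x\in\mathbb R^J$ and $I\subset J$ satisfy

$$
|I|\le2\omega h,\qquad\|x_{I^c}\|_1\le h/40,\qquad\|Bx-y\|_2^2\le h/(1000\,\omega). \tag{10}
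$$

For a vertex $z$, let $I_z=\{a:(z,a)\in I\}$ and $m_z=\sum_{a\notin I_z}|x_{z,a}|$. For an edge $uv$, let

$$e_0=1-\sum_bx_{v,b},\qquad e_b=x_{v,b}-\sum_{a\in\pi_{uv}^{-1}(b)}x_{u,a},\qquad f=e_0^2+\sum_be_b^2 .$$

For a uniformly random edge, the means of $|I_u|+|I_v|$, $m_u+m_v$ and $f$ are at most $2\omega$, $1/40$ and $1/(1000\omega)$. By Markov's inequality, at least $7/10$ of the edges satisfy

$$|I_u|+|I_v|\le20\omega,\qquad m_u+m_v\le1/4,\qquad f\le1/(100\omega).$$

If $\pi_{uv}(I_u)\cap I_v$ were empty on such an edge, we would have

$$
1=e_0+\sum_{b\in I_v}e_b+\sum_{a\in\pi_{uv}^{-1}(I_v)}x_{u,a}+\sum_{b\notin I_v}x_{v,b}\le\sqrt{(1+20\omega)f}+m_u+m_v<1 .
$$

So labels drawn uniformly from the lists $I_z$ satisfy each such edge with probability at least $1/(100\omega^2)$. The value is therefore at least $7/(1000\omega^2)>\eta$.

**Step 3: the design.** Let $d=|J|M$, where

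$$
\begin{aligned}
M&=(100|J|)^2,&\mu&=\tfrac12\log M\ge\tfrac13\log d&&\text{for vectors},\\
M&=(200|J|)^{\lceil2/\gamma\rceil},&\mu&=M/(200s^*)\ge d^{1-\gamma}&&\text{for matrices}.
\end{aligned}
$$

Split the $d$ indices into groups of size $M$, one for each $j\in J$. For a vector $\Theta$, let $(\mathcal S\Theta)_j$ be the sum of its entries in group $j$, and let $\mathcal O\Theta=0$. For a matrix, let $(\mathcal S\Theta)_j$ be the trace of its $j$-th diagonal $M\times M$ submatrix, and let $\mathcal O\Theta$ be the part outside these submatrices. Define

$$\mathcal B\Theta=(B\mathcal S\Theta,\ \mathcal O\Theta),\qquad\Sigma=\mathcal B^*\mathcal B+\alpha_0I,\qquad\alpha_0=4/\kappa\le1 .$$

Every atom $A$ has $\|\mathcal SA\|_1\le1$, by the Cauchy–Schwarz inequality in the matrix case. Hence $\|A\|_\Sigma^2\le2+1+1=\kappa\alpha_0\le\kappa\alpha$.

**Step 4: the signal.** Suppose that the value is $1$, and put $\beta^2=\mu\sigma^2/(2\alpha_0t)$. Construct $\Theta^*$ by placing an independent random element in each group $j$ with $x_j^*=1$, and zeros elsewhere.

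- For vectors, the element is $\beta$ times a uniformly random coordinate vector of the group.
- For matrices, it is the diagonal submatrix $\beta u_ju_j^\top$, with $u_j$ uniform on $\{\pm M^{-1/2}\}^M$.

Then $\Theta^*\in\mathcal C_{s^*}$ and $\mathcal B\Theta^*=(\beta y,0)$. Since $t\ge\kappa s^*w_0\ge\kappa s^*\mu$, we have $\|\Theta^*\|_\Sigma^2=\beta^2(h+\alpha_0s^*)\le\sigma^2$. The model therefore lies in $\mathcal M(\kappa)$.

Lemma B.1 gives a law $\mathbb Q$ that can be sampled without knowing $x^*$. Let $\mathbb P$ be the true law of the data, averaged over $\Theta^*$. For independent $u_j$ and $u_j'$, the variable $\sqrt M\langle u_j,u_j'\rangle$ is $1$-sub-Gaussian. Since the groups are independent,

$$
1+\chi^2(\mathbb P\|\mathbb Q)\le\begin{cases}(1+e^\mu/M)^{s^*}&\text{for vectors},\\(1-2\mu/M)^{-s^*/2}&\text{for matrices}.\end{cases}
$$

Both bounds are at most $e^{1/100}$, so the total variation distance is below $0.06$.

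**Step 5: the test.** Run the estimator on data from $\mathbb Q$. Accept if its output lies in $\mathcal C_{\omega s^*}$ and

$$
\|B\mathcal S\widetilde\Theta-\beta y\|_2^2+\|\mathcal O\widetilde\Theta\|_{\rm F}^2\le\beta^2\varepsilon^2,\qquad\varepsilon^2:=h/(10^4\omega). \tag{11}
$$

If the value is $1$, the left side is at most $\|\widetilde\Theta-\Theta^*\|_\Sigma^2$. Suppose that the worst-case risk is at most

$$
\frac{\beta^2\varepsilon^2}{4}=\frac{1}{64\cdot10^4}\cdot\frac\kappa\omega\cdot\frac{\sigma^2s^*\mu}{t}. \tag{12}
$$

Then Markov's inequality shows that the test accepts with probability at least $0.75-0.06>2/3$.

Conversely, we show that acceptance implies (10) for $x=\mathcal S\widetilde\Theta/\beta$. For vectors, take $I$ to be the support of $x$.

For matrices, let $\Theta=\widetilde\Theta/\beta$ and $s=2\omega h$. By (11), the matrix $\Theta-\mathcal O\Theta$ is within Frobenius distance $\varepsilon$ of a matrix of rank at most $s$. By the Eckart–Young theorem, its singular values beyond the largest $s$ have squared sum at most $\varepsilon^2$. Let $I$ be the set of groups that contain those largest $s$ singular values. The principal submatrix $\Theta'$ of $\Theta$ on the other groups has rank at most $s$ and $\|\Theta'\|_{\rm F}^2\le2\varepsilon^2$. Pairing $\Theta'$ with a diagonal sign matrix gives

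$$\|x_{I^c}\|_1\le\|\Theta'\|_*\le\sqrt{2s}\,\varepsilon=h/50 .$$

By Step 2, the test never accepts an instance of value at most $\eta$. If the risk were bounded by (12) for all but finitely many $(d,s^*)$, we would thus have $\mathsf{NP}=\mathsf{RP}$. ∎

**Optimality of Theorem 3.3.** The reduction can compute the minimum-norm solution $\widehat\Theta$ of $\mathcal B\Theta=(\beta y,0)$, and can reject if there is none. This solution is an orthogonal projection of $\Theta^*$, so

$$\mathcal E\le\alpha_0\beta^2s^*=\frac{\sigma^2s^*\mu}{2t}\le\sigma^2 .$$

Consider vectors, with $\omega\ge2$ and $\kappa\ge C\omega$. Suppose a polynomial-time procedure satisfied Theorem 3.3 with a sufficiently small constant in the additive term. Applied to this $\widehat\Theta$ with $n=t$ and $\delta=1$, it would have risk below (12). This would again give $\mathsf{NP}=\mathsf{RP}$.

### B.2 Proof of Theorem 4.5(a)

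Take a formula as in Assumption 4.3. Introduce a coordinate $x_{i,a}$ for each clause $i$ and each assignment $a$ to its variables that satisfies it. Set $s^*=h$, so that $d\le7s^*$. Let $Bx=y$ consist of two families of equations:

- $\sum_ax_{i,a}=1$ for each clause $i$;
- $\sum_{a:a(z)=1}x_{i,a}=\sum_{a:a(z)=1}x_{i',a}$ whenever clauses $i$ and $i'$ share a variable $z$.

Each row and column of $B$ has boundedly many nonzero entries. Hence $\|B\|_{\rm op}^2\le C_0$ for some $C_0\ge1$ depending only on $b_0$. A satisfying assignment gives an $h$-sparse binary solution $x^*$.

Now let $x$ be $h$-sparse with $\|Bx-y\|_2^2\le c_1h$, where $c_1=\gamma_0/50$. At most $16c_1h$ equations have error above $1/4$. In particular, at most $16c_1h$ clauses have no nonzero coordinate. Since $x$ is $h$-sparse, at most $16c_1h$ clauses have two or more.

Discard the clauses with two or more nonzero coordinates, and all clauses that occur in an equation with error above $1/4$. This removes at most $48c_1h<\gamma_0h$ clauses. Each remaining clause has exactly one nonzero coordinate, of size at least $3/4$. The corresponding assignments agree on shared variables. Thus some assignment violates fewer than $\gamma_0h$ clauses.

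For $\kappa\ge2C_0$, set

$$\alpha_0=\frac{2C_0}{\kappa},\qquad\Sigma=B^\top B+\alpha_0I,\qquad\mu=\frac{\gamma_0}{3},\qquad\beta^2=\frac{\mu\sigma^2}{2\alpha_0t},\qquad\Theta^*=\beta x^* .$$

This model lies in $\overline{\mathcal M}(\kappa)$. Accept if $\widetilde\Theta$ is $h$-sparse and $\|B\widetilde\Theta-\beta y\|_2^2\le c_1\beta^2h$. By the previous paragraph, a formula of the second kind in Assumption 4.3 is never accepted.

Suppose that the formula is satisfiable and that the risk is at most

$$\frac{c_1\beta^2h}{4}=\frac{c_1\mu}{16C_0}\cdot\frac{\kappa\sigma^2s^*}{t}.$$

Then true data lead to acceptance with probability at least $3/4$. Lemma B.1 gives $1+\chi^2(\mathbb P\|\mathbb Q)\le e^{\mu h}$. By the Cauchy–Schwarz inequality, data from $\mathbb Q$ lead to acceptance with probability at least $\frac9{16}e^{-\mu h}$.

If the estimator runs in time $O(e^{\mu h})$, then $O(e^{\mu h})$ independent repetitions decide the instance in time $O(e^{\gamma_0h})$. This contradicts Assumption 4.3. ∎

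### B.3 Proof of Theorem 4.5(b)

Let $k=s^*$, $n=\lfloor k^{2-\gamma}\rfloor$ and $\eta=1/(\kappa k^2)$. Take $2n$ samples from the problem in Assumption 4.4, applied with exponent $\gamma/2$. Arrange them as two arrays $(g,G)$ and $(g',G')$, where $g,g'\in\mathbb R^n$ hold the first coordinates. In the spiked case, given $g$ and $v$, the rows of $G$ are independent with laws

$$
\mathcal N\big(b\,g_iv,\ I-(1-\eta')vv^\top\big),\qquad b=\frac{(1-\eta)\sqrt k}{k+\eta},\qquad\eta'=\frac{\eta(k+1)}{k+\eta}\le2\eta .
$$

The same holds for $(g',G')$. For $\kappa\ge10$, define

$$
\alpha_0=\frac{10}{\kappa},\quad\Sigma=\frac{G^\top G}{d}+\alpha_0I,\quad\tau^2=\frac n{4k},\quad\beta^2=\frac{\tau^2\sigma^2}{9\alpha_0t},\quad\Theta^*=\beta v .
$$

With probability $1-o(1)$ we have $\|G\|_{\rm op}\le3\sqrt d$, and the model then lies in $\overline{\mathcal M}(\kappa)$.

**Simulating the data.** Draw $\zeta\sim\mathcal N(0,1)$ and choose a unit vector $o$ with $b\langle o,g'\rangle=\tau+\sqrt{1-\eta'}\,\zeta$. This is possible with probability $1-o(1)$, because $b\|g'\|_2/\tau\to2$ in probability and $\tau\to\infty$. Up to total variation $o(1)$, the vector $z=G'^\top o$ has law $\mathcal N(\tau v,I)$ given $(v,g,G)$.

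Draw standard Gaussian matrices $H\in\mathbb R^{t\times n}$ and $\Xi\in\mathbb R^{t\times d}$. Since $t\ge d$, we have $\|\Xi\|_{\rm op}^2\le9t$ with probability $1-o(1)$. Form

$$
X=\frac{HG}{\sqrt d}+\sqrt{\alpha_0}\,\Xi,\qquad Y=\frac{\beta b\,Hg}{\sqrt d}+\frac{\sigma\,\Xi z}{3\sqrt t}+\mathcal N\Big(0,\ \sigma^2\Big(I-\frac{\Xi\Xi^\top}{9t}\Big)\Big).
$$

The rows of $X$ have law $\mathcal N(0,\Sigma)$. In the spiked case, up to the events of probability $o(1)$ above,

$$Y=X\Theta^*-\beta H(Gv-bg)/\sqrt d+\mathcal N(0,\sigma^2I).$$

Since $\mathbb E\|Gv-bg\|_2^2=n\eta'$, the middle term contributes a Kullback–Leibler divergence of $t\beta^2n\eta'/(2d\sigma^2)=o(1)$. The simulated data are therefore within total variation $o(1)$ of true data.

**The test.** Declare a spike if $\widetilde\Theta\in\mathcal C_{\omega k}$ and $\|G\widetilde\Theta-\beta bg\|_2\le\beta b\|g\|_2/2$. With probability $1-o(1)$,

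$$\beta^2b^2\|g\|_2^2/d\ge c\,\kappa\sigma^2k^{-2\gamma}/t .$$

In the spiked case,

$$\|G\widetilde\Theta-\beta bg\|_2\le\sqrt d\,\|\widetilde\Theta-\Theta^*\|_\Sigma+\beta\|Gv-bg\|_2 .$$

Suppose that the risk is below the bound in the theorem for all large $k$, so that it is $O(\kappa\sigma^2k^{-3\gamma}/t)$. Then both terms on the right are $o(\beta b\|g\|_2)$ in probability. The test declares a spike with probability $1-o(1)$.

In the unspiked case, $g$ is independent of $G$. Declaring a spike requires the span of some $\omega k$ columns of $G$ to capture three quarters of $\|g\|_2^2$. For a fixed set of columns, this has probability at most $e^{-cn}$. There are at most $d^{\omega k}=e^{o(n)}$ such sets. The test thus succeeds with probability $1-o(1)$ in both cases, which contradicts Assumption 4.4. ∎

### B.4 Supporting Lemma

**Lemma B.1.** Let $\Sigma=\mathcal B^*\mathcal B+\alpha_0I$ for a linear map $\mathcal B$. Let $\Theta^*$ be random, and let $\Theta'$ be an independent copy. Suppose that, almost surely,

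$$\mathcal B\Theta^*=b,\qquad\|\Theta^*\|_{\rm F}^2=\beta^2s^*\le\sigma^2/\alpha_0,\qquad\langle\Theta^*,\Theta'\rangle\ge0,$$

where $b$ and $\beta$ are fixed. Let $\mathbb P$ be the law of $t$ observations, averaged over $\Theta^*$. There is a law $\mathbb Q$, efficiently samplable from $(\mathcal B,b,\alpha_0,\beta,s^*,\sigma)$, such that

$$1+\chi^2(\mathbb P\|\mathbb Q)\le\mathbb E\exp\big(\mu\langle\Theta^*,\Theta'\rangle/\beta^2\big),\qquad\mu=2t\alpha_0\beta^2/\sigma^2 .$$

*Proof.* Put $v^2=\sigma^2+\alpha_0\beta^2s^*$. With independent standard Gaussian $g$ and $g'$, one observation can be written as

$$X=\mathcal B^*g+\sqrt{\alpha_0}\,g',\qquad Y=\langle g,b\rangle+vz,\qquad z=\big(\sqrt{\alpha_0}\langle g',\Theta^*\rangle+\epsilon\big)/v .$$

Define $\mathbb Q$ by drawing $z\sim\mathcal N(0,1)$ independently of $(g,g')$ instead.

Under the true law, $z$ is standard Gaussian and $\mathrm{Cov}(g',z)=a:=\sqrt{\alpha_0}\,\Theta^*/v$. By Mehler's formula, the likelihood ratio of $(g,g',z)$ is

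$$\ell_a=\sum_{j\ge0}\|a\|_{\rm F}^j\,h_j(z)\,h_j\big(\langle a,g'\rangle/\|a\|_{\rm F}\big),$$

where the $h_j$ are the orthonormal Hermite polynomials. Hence

$$\mathbb E_{\mathbb Q}[\ell_a\ell_{a'}]=\sum_{j\ge0}\langle a,a'\rangle^j=(1-\langle a,a'\rangle)^{-1}.$$

Here $0\le\langle a,a'\rangle\le1/2$, so this is at most $\exp(2\alpha_0\langle\Theta^*,\Theta'\rangle/\sigma^2)$. Raise it to the power $t$ and average over $(\Theta^*,\Theta')$. Passing from $(g,g',z)$ to $(X,Y)$ cannot increase the divergence. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Corollary 5.1

With probability at least $1-2e^{-D}$, we have $(1-\delta)\Sigma\preceq\widehat\Sigma\preceq(1+\delta)\Sigma$ (Vershynin, 2018, Theorem 4.6.1). Condition on covariates with this property.

Then $\Theta^{\rm ols}\sim\mathcal N(\Theta^*,\sigma^2\widehat\Sigma^{-1}/n)$, and $\mathrm{RSS}\sim\sigma^2\chi^2_{n-D}$ is independent of it. It follows that $\sqrt{\mathrm{RSS}}\,\xi\sim\mathcal N(0,\sigma^2I)$, and hence

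$$Z\sim\mathcal N\big(\Theta^*,\ \sigma^2I/(\hat\alpha n)\big).$$

Lemma 3.1 holds for any positive definite operator, so it applies to $\widehat\Sigma$. Lemma A.1 bounds its noise term directly. The quantities $\alpha$, $\kappa$ and $\bar\kappa$ change by at most constant factors. Therefore

$$\mathbb E\|\widetilde\Theta-\Theta^*\|_{\widehat\Sigma}^2\le(1+\delta)\|\widehat\Theta-\Theta^*\|_{\widehat\Sigma}^2+C\rho_s\frac{\sigma^2s^*w(\bar\kappa/\delta)}{n}.$$

Converting both norms back to $\|\cdot\|_\Sigma$ and using $(1+\delta)^2/(1-\delta)\le1+7\delta$ for $\delta\le1/2$ completes the proof. ∎
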